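\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,enumerate,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\begin{frontmatter}
\title{The cost of reversing orientation with measure-preserving neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measure-preserving neural networks built from the modules of NICE and RevNets have Jacobian determinant $+1$, yet they approximate maps of determinant $-1$ in the $L^p$-norm. This paper determines how large their derivatives must become when they do so. For every $D\geq2$, every $1\leq p<\infty$ and every smooth injective target of determinant $-1$ on a cube in $\R^D$, the least error of an $L$-Lipschitz network is $L^{-\lfloor D/2\rfloor/p+o(1)}$. Bounding the inverse Jacobian as well leaves this exponent unchanged, and no orientation-preserving invertible model has a better one. The optimal exponent is also found when the Jacobian is measured in any $L^q$-norm.
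\end{abstract}

\begin{keyword}
measure-preserving \sep invertible neural networks \sep orientation \sep Lipschitz constant \sep approximation rate
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Invertible neural networks are used to evaluate likelihoods exactly, as in NICE \citep{dinh}, and to recompute activations instead of storing them, as in RevNets \citep{gomez}. Both uses depend on the conditioning of the network. Large derivatives of the map or of its inverse can destroy invertibility in floating-point arithmetic \citep{behrmann}, and the Jacobian is often constrained or penalized during training \citep{finlay}.

What such models can approximate depends on the norm. Orientation is an obstruction in the uniform norm \citep{zhang}, but it is none in $L^p$ \citep{brenier,li}. For additive coupling modules, \citet{zhu} proved that all bounded injective measure-preserving maps on a compact set are $L^p$-limits of networks, and they singled out the differentiable maps of determinant $\pm1$. \citet{geshkovski} recently gave explicit $L^p$-approximations by neural flows that permute small cubes. It is also known that a topological mismatch between two supports forces bi-Lipschitz constants to diverge \citep{cornish}.

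The closest results on orientation come from geometric function theory. \citet{hm} used linked spheres to show that the Jacobian of a $W^{1,q}$ homeomorphism cannot change sign if $q>\lfloor D/2\rfloor$, and \citet{ho} extended this to weak limits. For $q<\lfloor D/2\rfloor$ the sign can change \citep{hv,cht,cdh}. These results are qualitative, and the examples do not preserve measure. \citet{gh1} obtained approximate Jacobian $-1$ in a uniform limit of measure-preserving diffeomorphisms, with no bound on derivatives. Their later construction controls the modulus of continuity but gives up measure preservation \citep{gh2}.

The minus sign in the result of \citet{zhu} raises a question that, as far as we know, has not been asked. Every one of their networks has determinant $+1$. How accurately can a network with Lipschitz constant $L$ imitate a map of determinant $-1$? We prove that the least $L^p$ error is
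\[
L^{-\lfloor D/2\rfloor/p+o(1)}\qquad(L\to\infty)
\]
for all $D\geq2$ and $1\leq p<\infty$. The lower bound is a quantitative form of the linking argument of \citet{hm}. The main contribution is the matching construction, which preserves measure exactly. It borrows from \citet{hv} and \citet{cht} the idea of reflecting across a generic graph that contains a low-dimensional skeleton and conjugating by a squeezing map. The new ingredients are a squeezing map with constant determinant and optimal distortion, and a recursion on graded grids in which the cost of the topological corrections does not accumulate.

Section \ref{sec:pre} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:disc} explains the exponent and the scope of the theorem. The proofs occupy Section \ref{sec:proofs}, and Section \ref{sec:sum} lists what remains open.

\section{Preliminaries}\label{sec:pre}
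\subsection{Notations and definitions}
\begin{itemize}
\item Throughout, $D\geq2$ and $k=\lfloor D/2\rfloor$. In particular, $2k-1<D$.
\item $J_F$ is the Jacobian matrix of $F$, and $J_F^{-1}$ is its pointwise inverse. We write $|\cdot|$ for the Euclidean norm and the operator norm.
\item Smooth means $C^\infty$. An embedding is a smooth injective map with invertible Jacobian.
\item $U\subset\R^D$ is a finite union of disjoint closed cubes $U_i$. A smooth map on $U$ is understood to be defined, with its stated properties, on a neighborhood of $U$.
\item $C$ and $c$ are positive constants that may change from line to line.
\end{itemize}

\subsection{Measure-preserving neural networks}
We use the architecture of \citet{zhu}. Fix $2\leq s\leq D$ and split $x\in\R^D$ into its first $s-1$ coordinates $x[\,:s]$ and the remaining ones $x[s:\,]$. A module is one of the maps
\[
x\mapsto\big(x[\,:s]+f_{net}(x[s:\,]),\ x[s:\,]\big),\qquad
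x\mapsto\big(x[\,:s],\ x[s:\,]+f_{net}(x[\,:s])\big),
\]
where $f_{net}$ belongs to a control family $\mathcal{NN}^d$ of maps $\R^d\to\R^{D-d}$, with $d=D-s+1$ or $d=s-1$ respectively. The set of finite compositions of modules is denoted by $\Psi$.

\section{Main results}\label{sec:main}
Since derivatives are to be controlled, the control families have to approximate derivatives too.

\begin{assumption}\label{ass}
The members of $\mathcal{NN}^d$ are locally Lipschitz. On every ball, every smooth map $\R^d\to\R^{D-d}$ is a $W^{1,\infty}$-limit of members of $\mathcal{NN}^d$.
\end{assumption}

Sigmoid networks with one hidden layer satisfy this \citep{hornik}. So do deep ReLU networks, because they represent piecewise linear interpolants \citep{arora}. Under the assumption, each member of $\Psi$ is a locally Lipschitz, orientation-preserving homeomorphism of $\R^D$.

\begin{theorem}\label{thm:main}
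Suppose that Assumption \ref{ass} holds. Let $\psi:U\to\R^D$ be smooth and injective, with $|\det J_\psi|=1$, and with $\det J_\psi=-1$ on at least one cube. Let $p\in[1,\infty)$, $q\in[1,\infty]$ and
\[
\alpha=p\left(\frac1{\lfloor D/2\rfloor}-\frac1q\right).
\]
The following hold for all sufficiently small $\varepsilon>0$, with constants independent of $\varepsilon$.
\begin{enumerate}[(i)]
\item If $q>k$, every locally Lipschitz, orientation-preserving homeomorphism $\phi$ of $\R^D$ with $\norm{\phi-\psi}_{L^p(U)}\leq\varepsilon$ satisfies
\[
\norm{J_\phi}_{L^q(U)}\geq c\,\varepsilon^{-\alpha}.
\]
\item If $q\geq k$ and $\delta>0$, there is $\phi\in\Psi$ with $\norm{\phi-\psi}_{L^p(U)}\leq\varepsilon$ and
\[
\norm{J_\phi}_{L^q(U)}+\|J_\phi^{-1}\|_{L^q(U)}\leq C_\delta\,\varepsilon^{-\alpha-\delta}.
\]
\item If $q<k$, the conclusion of (ii) holds with a constant on the right-hand side.
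\end{enumerate}
\end{theorem}

Part (i) does not assume that $\phi$ preserves measure, and it does not involve $J_\phi^{-1}$. Thus neither the volume constraint nor control of the inverse Jacobian affects the exponent. Taking $q=\infty$ and solving for $\varepsilon$ answers the question of Section \ref{sec:intro}.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, for every $\delta>0$ and all large $L$,
\[
c\,L^{-\lfloor D/2\rfloor/p}\leq
\inf\Big\{\norm{\phi-\psi}_{L^p(U)}\ \Big|\ \phi\in\Psi,\ \norm{J_\phi}_{L^\infty(U)}\leq L\Big\}
\leq C_\delta\,L^{-\lfloor D/2\rfloor/p+\delta}.
\]
\end{corollary}

If instead $\det J_\psi=1$ on all of $U$, the infimum is zero for large $L$ by Lemma \ref{lem:net}. The whole cost is therefore due to orientation.

\section{Discussions}\label{sec:disc}
\subsection{Origin of the exponent}
We first give an informal picture. A homeomorphism cannot follow a map of the opposite orientation along both members of a linked pair of spheres. In $\R^D$ there are linked pairs of dimensions at most $k$, so the region of large error must be at least as big as a set of codimension $k$. For an $L$-Lipschitz map this region has thickness at least of order $1/L$, and hence volume at least of order $L^{-k}$.

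Permuting small cubes tears the domain along hypersurfaces, which is wasteful once $D\geq4$. Our construction concentrates the error near sets of codimension $k$. Each step multiplies the volume of the erroneous region by about $\rho^k$ and the derivative on it by at most $C/\rho$. The space that is freed is filled with a finer reflection. We have no useful bound for this filling in terms of $\rho$, but it leaves the earlier erroneous region alone, so its cost enters the estimate only once.

\subsection{Application scopes}
Table \ref{tab} specializes the theorem to the root mean square error. The mean square of the Jacobian has to diverge in dimensions $2$ and $3$, whereas it can stay bounded from dimension $6$ on.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
 & $D=2,3$ & $D=4,5$ & $D\geq6$\\
\midrule
$\norm{J_\phi}_{L^\infty(U)}$ & $\varepsilon^{-2+o(1)}$ & $\varepsilon^{-1+o(1)}$ & $\varepsilon^{-2/k+o(1)}$\\
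$\norm{J_\phi}_{L^2(U)}$ & $\varepsilon^{-1+o(1)}$ & $\varepsilon^{o(1)}$ & bounded\\
\bottomrule
\end{tabular}
\caption{Least size of the Jacobian at $L^2$ error $\varepsilon$.}\label{tab}
\end{table}

On a single cube, the cost can be avoided by adding a sign change to the architecture. This no longer helps if $\det J_\psi$ takes both signs on $U$. In that case (i) also applies after composing $\phi$ and $\psi$ with a reflection, so the lower bound holds for every locally Lipschitz homeomorphism of $\R^D$. The theorem concerns approximation error only, and it leaves depth and width unrestricted.

\section{Proofs}\label{sec:proofs}
Section \ref{sec:nets} reduces the upper bounds to a problem about smooth maps. Sections \ref{sec:grids} and \ref{sec:rec} solve it by constructing maps of determinant $-1$ that converge to the identity.

\subsection{Properties of measure-preserving neural networks}\label{sec:nets}
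The two lemmas of this subsection are of a known type; compare \citet{andersen} and \citet{turaev}. We include proofs for the form we need.

\begin{lemma}\label{lem:ext}
An embedding $\Phi:U\to\R^D$ with $\det J_\Phi=1$ agrees on $U$ with the time-one flow map of a smooth, compactly supported, time-dependent divergence-free field.
\end{lemma}
\begin{proof}
Enlarge the cubes slightly, and let $x_i$ be their centers. For $0<t\leq1$ the formula
\[
\Phi_t(x)=t^{-1}\Phi\big(x_i+t(x-x_i)\big)=:t^{-1}\Phi(x_i)+G_{i,t}(x),\qquad x\in U_i,
\]
defines an embedding of $U$ with determinant $1$. The map $G_{i,t}$ extends smoothly to $t=0$, where it equals $J_\Phi(x_i)(x-x_i)$. Choose paths in $SL_D(\R)$ from $J_\Phi(x_i)$ to $I$. Since $D\geq2$, we can also choose a path of configurations of distinct points from $(\Phi(x_i))_i$ to $(x_i)_i$.

First decrease $t$ to a small $t_0$. Next deform each $G_{i,t_0}$ through $G_{i,0}$ to $x-x_i$, and move the centers along $t_0^{-1}$ times the chosen path. During these two stages the images have bounded diameters and their centers are at least $c/t_0$ apart, so they stay disjoint. Finally increase $t$ to $1$ in $t^{-1}x_i+x-x_i$.

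We obtain an isotopy between $\Phi$ and the inclusion through embeddings of determinant $1$. Its velocity is divergence-free, so it corresponds to a closed $(D-1)$-form on the image of each cube. The Poincar\'e lemma gives primitives that are smooth in time. Cutting them off outside the images of the original cubes gives the field.
\end{proof}

\begin{lemma}\label{lem:net}
Every $\Phi$ as in Lemma \ref{lem:ext} is a $W^{1,\infty}(U)$-limit of members of $\Psi$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of smooth maps that are $W^{1,\infty}$-limits of members of $\Psi$ on every ball. It is closed under composition by the chain rule, and it contains the modules with arbitrary smooth control functions. In particular it contains the elementary matrices whose two indices lie on opposite sides of the split. Their commutators give the other elementary matrices, so $SL_D(\R)\subset\mathcal A$. By conjugation, $\mathcal A$ contains every smooth shear $x\mapsto x+f(w\cdot x)a$ with $a\cdot w=0$.

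Expand the field of Lemma \ref{lem:ext} in a Fourier series on a large cube. The partial sums converge in $C^2$, uniformly in time, so their flow maps converge to $\Phi$ in $C^1(U)$. Each term is $a(t)\cos(w\cdot x)$ or $a(t)\sin(w\cdot x)$ with $a(t)\cdot w=0$, and its flow maps are shears. The first-order splitting method converges for a partial sum and for its variational equation. Hence the flow map of each partial sum is a $C^1$-limit of compositions of shears.
\end{proof}

\subsection{Grids and local constructions}\label{sec:grids}
We shall work on infinitely many grids and need the same constants on all of them. To get these, we let every construction depend on finitely many patterns, as with the pattern-equivariant functions of \citet{kellendonk}.

\begin{definition}
A \emph{grid} $\G$ is a locally finite tiling of $\R^D$ by dyadic cubes $Q=2^{-m}(z+[0,1]^D)$, with $m\geq0$ and $z\in\mathbb Z^D$, in which the sides of touching tiles differ by a factor of at most $2$. We write $h(x)$ for the side of the half-open tile containing $x$. A \emph{step} is a passage from a tile to one that touches it.

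The \emph{$r$-pattern} of $Q$ consists of $(m,z)$ modulo $2^r$ and of the tiles within $r$ steps of $Q$, rescaled so that $Q$ becomes $[0,1]^D$. A set, function, map or vector field assigned to every grid is \emph{local} if, for some $r$, its rescaled restriction to each tile depends only on the $r$-pattern of that tile. Local maps and homotopies are also required to move points by a bounded number of steps. A \emph{local family} attaches to each tile, according to its pattern, finitely many objects lying within a bounded number of steps.
\end{definition}

A \emph{local deformation} is the end map of a smooth local isotopy of $\R^D$ starting at the identity. It is \emph{supported in} an open set if the isotopy is stationary outside a closed local subset of that set. For each $r$ there are only finitely many $r$-patterns, which has the following consequences.
\begin{enumerate}[(L1)]
\item A compactness argument on one tile yields constants valid for all tiles of all grids. For example, a local embedding $f$ defined near a closed local set satisfies $|J_f|+|J_f^{-1}|\leq C$ and $|f-\id|\leq Ch$ on that set.
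\item If a choice involves only local data within a bounded number of steps, we make it once for each pattern of sufficiently large radius, and the outcome is local. This gives local cutoffs and partitions of unity. The residues of $(m,z)$ give finite local colorings in which tiles of equal color are any prescribed number of steps apart.
\item Compositions and inverses of local embeddings are local, and so are flows of local fields over bounded times. Suppose that $f_t$ is a local isotopy of embeddings into an open set $O$, defined near a closed local set $Z$. Multiplying $\dot f_t\circ f_t^{-1}$ by a transported cutoff and integrating gives a local deformation $\tau$ supported in $O$, with $\tau\circ f_0=f_1$ on $Z$.
\end{enumerate}
If a grid $\G'$ subdivides the tiles of $\G$ by a local rule, then every object local for $\G'$ is local for $\G$. We call $\G'$ a \emph{local refinement} and mark its objects with primes.

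Triangulate a grid by coning each face from its center, in order of dimension. A face that is divided among smaller tiles inherits their triangulation. Let $\beta:\R^D\to[0,1]$ be affine on the simplices of the barycentric subdivision, with value $0$ at the barycenters of simplices of dimension at most $D-k$ and value $1$ at the other barycenters. Then
\[
\Sigma=\{\beta=0\},\qquad K=\{\beta=1\}
\]
are local polyhedra of dimensions $D-k$ and $k-1$. Their simplices have finitely many directions. By (L1), an open local set containing $K$ contains $\{\beta\geq b\}$ for some $b<1$, and similarly for $\Sigma$.

\begin{lemma}\label{lem:flow}
Let $0<a<b<t<1$. There is a smooth local field supported in $\{a<\beta<1\}$ along whose flow $\beta$ does not increase, and whose time-one map takes $\{\beta\leq t\}$ into $\{\beta<b\}$.
\end{lemma}
\begin{proof}
A point with $0<\beta<1$ lies in an open barycentric simplex that has an edge from $K$ to $\Sigma$. The derivative of $\beta$ along this edge vector is $-1$ throughout the open star of the simplex. Combine these constant fields by a local partition of unity, and multiply by a cutoff $\zeta\geq0$ that is supported in $\{a<\beta<1\}$ and equals $1$ on $\{b\leq\beta\leq t\}$. Then $\dot\beta=-\zeta$ along almost every orbit, hence along every orbit by continuity. Since $t-b<1$, the claim follows.
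\end{proof}

The next lemma is the method of \citet{moser}.

\begin{lemma}\label{lem:moser}
Let $\nu=1+\sum_i f_i>0$, where $(f_i,O_i)$ is a local family, each $O_i$ is open and connected, $f_i\in C_c^\infty(O_i)$ and $\int f_i=0$. Then there is a local deformation $\chi$ supported in $\bigcup O_i$ with $\det J_\chi=\nu$.
\end{lemma}
\begin{proof}
Each $f_i$ is the divergence of a smooth field $X_i$ with compact support in $O_i$. Choose these by (L2). Put $\nu_t=(1-t)\nu+t$, and let $\chi_t$ be the flow of $Y_t=\nu_t^{-1}\sum X_i$. Since $\partial_t\nu_t+\dive(\nu_tY_t)=0$, we have $(\nu_t\circ\chi_t)\det J_{\chi_t}=\nu$. Take $\chi=\chi_1$.
\end{proof}

\begin{lemma}\label{lem:push}
For $b,t\in(0,1)$ there are a constant $\kappa>0$ and a local deformation $P$ that maps $\{\beta\leq t\}$ into $\{\beta<b\}$ and has $\det J_P=\kappa$ on $\{\beta\leq t\}$.
\end{lemma}
\begin{proof}
We may assume that $b<t$. Lemma \ref{lem:flow} gives $P_0$ mapping $\{\beta\leq t\}$ into $\{\beta<b/3\}$. By (L1), choose $\kappa$ with $\kappa\det J_{P_0^{-1}}<1$ everywhere. Let $0\leq\zeta\leq1$ be a local cutoff that equals $1$ on $\{\beta\leq b/3\}$ and is supported in $\{\beta<2b/3\}$. Then $f=\zeta\,(1-\kappa\det J_{P_0^{-1}})$ takes values in $[0,1)$.

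Split $f$ into nonnegative pieces supported in small balls in $\{\beta<b\}$. Each ball can be joined to $\{2b/3<\beta<b\}$ within $\{\beta<b\}$, inside one barycentric $D$-simplex. Place there a nonnegative bump with the same integral as the piece. Lemma \ref{lem:moser}, applied to $1-f$ plus the sum of the bumps, gives $\chi$ supported in $\{\beta<b\}$. The map $P=\chi\circ P_0$ has the required properties.
\end{proof}

We use the following case of the Smale--Hirsch--Gromov $h$-principle.

\begin{proposition}\label{prop:h}
Let $\sigma\subset\R^D$ be a simplex of dimension less than $D$, and let $O\subset\R^D$ be open. Let $(f_t,A_t)$, $0\leq t\leq1$, be a smooth family of maps from a neighborhood of $\sigma$ to $O\times GL_D(\R)$. Suppose that $A_t=J_{f_t}$ near $\partial\sigma$ and for $t$ near $0$ and $1$. Then, on a smaller neighborhood of $\sigma$, the family can be deformed through such families to one with $A_t=J_{f_t}$ everywhere. The deformation is stationary near $\partial\sigma$ and for $t$ near $0$ and $1$.
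\end{proposition}
\begin{proof}
This is the relative parametric $h$-principle for immersions near a polyhedron of positive codimension; see \citet[Section 7.2]{em}.
\end{proof}

\begin{lemma}\label{lem:unknot}
Let $\G'$ be a local refinement, $O$ an open local set and $0<b<1$. Let $f_0,f_1$ be local embeddings of a neighborhood of $\{\beta'\geq b\}$ into $O$. Suppose that $(f_0,J_{f_0})$ and $(f_1,J_{f_1})$ are joined by a smooth local homotopy of maps into $O\times GL_D(\R)$. Then there is a local deformation $\tau$ supported in $O$ with $\tau\circ f_0=f_1$ on $\{\beta'\geq b\}$.
\end{lemma}
\begin{proof}
Make the homotopy stationary near its ends. Apply Proposition \ref{prop:h} to the simplices of $K'$ in order of dimension, each time replacing $O$ by its part within a bounded number of steps. Extend each deformation by cutting off its parameter in a thin neighborhood of the simplex. For simplices of the same dimension these changes have disjoint supports. By (L2), the result is a local homotopy $f_t$ of immersions of a neighborhood of $K'$ into $O$.

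We now remove double points. By (L1) there is $d>0$ such that $f_t$, and every sufficiently $C^1$-small perturbation of it in rescaled coordinates, separates distinct points $x,\tilde x\in K'$ with $|x-\tilde x|\leq dh(x)$. Points more than a fixed number $n$ of steps apart are separated as well. Take a local partition of unity $\{\theta_i\}$ whose supports have diameter less than $dh$, and let $\ell_i$ be the side of the tile to which $\theta_i$ is attached. Give its members finitely many colors $c(i)$ by a local rule, so that supports of equal color are more than $n$ steps apart. For small vectors $\xi_c\in\R^D$ put
\[
f^\xi_t=f_t+t(1-t)\sum_i\ell_i\,\theta_i\,\xi_{c(i)}.
\]
For each remaining pair $x,\tilde x\in K'$ and each $0<t<1$, the difference $f_t^\xi(x)-f_t^\xi(\tilde x)$ is a surjective affine function of $\xi$. Up to rescaling, the triples $(x,\tilde x,t)$ form finitely many families of dimension at most $2k-1<D$. Hence, for almost every $\xi$, none of these differences vanishes. Fix such a $\xi$. All $f_t^\xi$ are injective on $K'$, so by (L1) they are embeddings of $\{\beta'>t_0\}$ into $O$ for some $t_0\in(b,1)$.

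Choose $a<b$ such that $f_0$ and $f_1$ are defined on $\{\beta'\geq a\}$. Running the flow of Lemma \ref{lem:flow} backwards gives maps $R_t$ that preserve the inequality $\beta'\geq a$, with $R_1$ taking $\{\beta'\geq a\}$ into $\{\beta'>t_0\}$. Concatenate the isotopies $f_0\circ R_t$, $f_t^\xi\circ R_1$ and $f_1\circ R_{1-t}$, and apply (L3).
\end{proof}

\subsection{Approximation results for orientation-reversing maps}\label{sec:rec}
Both the reflection and the squeezing map are assembled from partitions of unity that are constant in prescribed directions.

\begin{lemma}\label{lem:flat}
Let $Z$ be $K$ or $\Sigma$, and let $V\subset\R^D$ be a subspace containing no nonzero vector parallel to a simplex of $Z$. On an open local neighborhood of $Z$ there is a smooth local partition of unity $\{\theta_i\}$ whose derivatives along $V$ vanish. Each $\theta_i$ is supported in a compact box, and all simplices of $Z$ that meet this box contain its center.
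\end{lemma}
\begin{proof}
Write $x=(y,w)\in V^\perp\times V$. Each translate of $V$ meets $Z$ in a discrete set. Every point of $Z$ is therefore the center of an arbitrarily small product of open balls $Y\times W$ with $Z\cap(\overline Y\times\partial W)=\varnothing$. For a bump $\zeta\in C_c^\infty(Y)$, the function $\zeta(y)1_W(w)$ is smooth and locally independent of $w$ near $Z$. For each tile $Q$, choose finitely many such functions with positive sum on $Z\cap Q$, following (L2). Divide by the sum of all of them.
\end{proof}

\begin{lemma}\label{lem:seed}
There are numbers $0<b_0<b_1<b_2<b_3<1$, a unit vector $v$, open local sets $H\subset\hat H$, and a smooth local involution $F$ of $\hat H$ with the following properties.
\begin{enumerate}[(a)]
\item $\{\beta\geq b_3\}\subset H\subset\{\beta>b_2\}$ and $\{\beta\geq b_1\}\subset\hat H\subset\{\beta>b_0\}$.
\item Each of $H$ and $\hat H$ contains the segment $[x,F(x)]$ whenever it contains $x$.
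\item $J_F$ takes values in the convex set $\mathcal C=\{I-2va^\top\mid a\cdot v=1\}$, all of whose elements have determinant $-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The directions of two intersecting simplices of $K$ span a subspace of dimension at most $2k-2<D$, and finitely many such subspaces occur. Choose $v$ outside all of them, and apply Lemma \ref{lem:flat} with $V=\R v$. The partition is defined on some $\{\beta>b_0\}$. Write $x=y+wv$ with $y\perp v$. In each box, $x\mapsto y$ is injective on $K$. By the Tietze theorem, the part of $K$ in the $i$-th box lies in the graph $w=g_i(y)$ of a continuous function. Set
\[
u(x)=\sum_i\theta_i(x)\,\big(w-g_i(y)\big),\qquad F(x)=x-2u(x)v.
\]
Then $u=0$ on $K$ and $\partial_vu=1$.

For $b\geq b_0$, let $H_b$ be the open set of points $x$ with $[x,F(x)]\subset\{\beta>b\}$. Since $\partial_vu=1$, the map $F$ reverses each such segment isometrically. Thus $H_b$ contains these segments, and $F$ is an involution of $H_b$. Every $H_b$ with $b<1$ contains $K$. Choose $b_1$ with $\{\beta\geq b_1\}\subset H_{b_0}$, and take any $b_2\in(b_1,1)$.

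Now replace the $g_i$ by sufficiently close smooth functions. The identity $\partial_vu=1$ is unaffected, and by (L1) the inclusions $\{\beta\geq b_1\}\subset H_{b_0}$ and $K\subset H_{b_2}$ persist. Put $\hat H=H_{b_0}$ and $H=H_{b_2}$, and choose $b_3$ by (L1). Finally, $J_F=I-2v(\nabla u)^\top$.
\end{proof}

These objects are now fixed, and we write $A=\{\beta\leq b_3\}$, so that $\R^D\setminus H\subset A$. From here on, $C$ is independent of the parameter $\rho$, while $C_\rho$ may depend on it. Neither depends on the grid.

\begin{lemma}\label{lem:squeeze}
There are constants $C,c_0>0$ and a closed local null set $\Sigma^*$ with the following property. For every $0<\rho\leq1/4$ there are a local refinement $\G'$ and a local deformation $E$ such that:
\begin{enumerate}[(a)]
\item $h'\leq2\rho h$, and $\int_Qh'\leq C\rho^k\int_Qh$ for every tile $Q$ of $\G$;
\item on $A$,
\begin{gather*}
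\det J_E=c_0\rho^k,\qquad |J_E|\leq C,\qquad |J_E^{-1}|\leq C/\rho,\\
|E-\id|\leq Ch,\qquad \dist(E(\cdot),\Sigma^*)\leq C\rho;
\end{gather*}
\item $E(A)\subset\{\beta'<b_0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: contraction in $k$ directions.} Choose a $k$-dimensional subspace $V$ that is complementary to the directions of all $(D-k)$-simplices of $\Sigma$, and write $x=(y,w)\in V^\perp\times V$. Lemma \ref{lem:flat} gives a partition $\{\theta_i\}$ on some $\{\beta<2a\}$. Choose $0<d<1/4$ so that the ball of radius $2dh(x)$ about any $x\in\{\beta\leq a\}$ lies in $\{\beta<2a\}$.

For fixed $i$ and $y$, only finitely many $w$ satisfy $(y,w)\in\Sigma\cap\supp\theta_i$. Take a generic translate of a fine cubic lattice in $V$. Its nearest-point map is locally constant near these $w$, and it moves points by less than $d\min_{\supp\theta_i}h$. By compactness the same map serves for all nearby $y$. After multiplying $\theta_i$ by a finite partition of unity in $y$, we may assume that one such map $r_i$ serves on all of $\Sigma\cap\supp\theta_i$. Define
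\[
\pi(y,w)=\Big(y,\ \sum_i\theta_i(y,w)\,r_i(w)\Big),\qquad S_\eta=\eta\,\id+(1-\eta)\pi\quad(0<\eta\leq1).
\]
Near some $\{\beta\leq a_0\}$ with $a_0<a$, the map $\pi$ is smooth and locally independent of $w$. There
\begin{equation}\label{eq:S}
J_{S_\eta}=\begin{pmatrix}I&0\\ *&\eta I_k\end{pmatrix},\qquad |*|\leq C.
\end{equation}

The map $S_\eta$ is also injective there. If $S_\eta(x)=S_\eta(\tilde x)$ and $h(x)\geq h(\tilde x)$, then $x-\tilde x\in V$ and $|x-\tilde x|<2dh(x)$. Hence $\theta_i(x)=\theta_i(\tilde x)$ for all $i$. Nearest-point maps satisfy $(r_i(w)-r_i(\tilde w))\cdot(w-\tilde w)\geq0$, so
\[
0=\big(S_\eta(x)-S_\eta(\tilde x)\big)\cdot(x-\tilde x)\geq\eta\,|x-\tilde x|^2.
\]
Since $S_1=\id$, (L3) extends $S_\eta$ from $\{\beta\leq a_0\}$ to a local deformation.

Put $\Sigma^*=\pi(\{\beta\leq a_0\})$. Near each tile it is covered by boundedly many Lipschitz graphs over $V^\perp$, with bounded Lipschitz constants. Let $P$ map $A$ into $\{\beta<a_0\}$ as in Lemma \ref{lem:push}. Set
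\[
\eta=\gamma\rho,\qquad B=S_\eta(P(A)),
\]
where the constant $\gamma\in(0,1)$ will be fixed in Step 3. The set $B$ lies within distance $C\gamma\rho h$ of $\Sigma^*$, with $C$ independent of $\gamma$.

\emph{Step 2: the new grid.} Let $\mu=\rho h$ on $B$ and $\mu=\rho^kh$ elsewhere, and put
\[
\lambda(x)=\sup_z\big(\mu(z)-\norm{x-z}_\infty\big).
\]
This function is $1$-Lipschitz for the maximum norm. Only points $z$ within one step of $x$ contribute, so $\lambda$ is local and $\mu\leq\lambda\leq2\rho h$. Let $\G'$ consist of the maximal dyadic cubes $Q'$ whose side $\ell$ is at most $\min_{Q'}\lambda$. On the parent of such a cube we have $\min\lambda<2\ell$, and hence $\lambda<4\ell$. It follows that $Q'$ touches no tile of side $4\ell$ or more. Thus $\G'$ is a grid, and
\[
\lambda/4<h'\leq\lambda.
\]
Outside the $C\rho h$-neighborhood of $\Sigma^*$ we have $h'\leq2\rho^kh$. That neighborhood occupies a fraction at most $C\rho^k$ of each tile of $\G$. This proves (a).

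\emph{Step 3: moving $B$ away from $K'$.} We use successively smaller perturbations on color classes, as in \citet{donaldson}. Color the tiles of $\G'$ locally with $n=n(D)$ colors, so that the concentric doubles $2Q'$ of tiles of equal color are disjoint. For a tile $Q'$ of side $\ell$, take a rescaled copy of a fixed divergence-free field that depends linearly on $\xi\in\R^D$, equals $\ell\xi$ on $\frac32Q'$, and is supported inside $2Q'$. For $|\xi|\leq a_1(D)$, its time-one map preserves measure, is $2$-bi-Lipschitz, and moves points by at most $C|\xi|\ell$. On $\frac54Q'$ its inverse is the translation by $-\ell\xi$. In stage $l=1,\dots,n$ we apply such maps, with $|\xi|\leq a_l$, to all tiles of color $l$.

Let $B_l$ be the image of $B$ before stage $l$, and let $\gamma\leq t\leq1/8$. Since $h'>\rho h/4$ on $B$, the part of $B$ within a bounded number of steps of $Q'$ in $\G'$ lies within $C\gamma\ell$ of boundedly many Lipschitz graphs of dimension $D-k$. The earlier stages are together $2^n$-Lipschitz and move points by a bounded number of steps. Hence $B_l\cap2Q'$ is covered by $Ct^{k-D}$ balls of radius $t\ell$. Likewise $K'\cap Q'$ is covered by $Ct^{1-k}$ such balls. The vectors $\xi$ for which the new image comes within $t\ell$ of $K'\cap Q'$ therefore have measure at most
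\[
C_1\,t^{k-D}\,t^{1-k}\,t^D=C_1t,
\]
where $C_1$ is independent of $\gamma$ and $\rho$.

Choose $t_1>a_2>t_2>\dots>a_n>t_n$ in this order. Take $t_l\leq1/8$ with $C_1t_l$ less than the volume of $\{|\xi|\leq a_l\}$. Take $a_{l+1}$ so small that the later stages together move points near any tile of side $\ell$ by at most $t_l\ell/2$. These numbers are independent of $\gamma$ and $\rho$, so we may set $\gamma=t_n$. In stage $l$, choose for each tile a vector outside the exceptional set for $t=t_l$, following (L2).

Let $\Gamma$ be the composition of all stages. It preserves measure and is $2^n$-bi-Lipschitz. For every tile $Q'$, the set $\Gamma(B)$ has distance at least $\gamma\ell/2$ from $K'\cap Q'$. By (L1) for $\G'$, we get $\Gamma(B)\subset\{\beta'\leq t_*\}$ with $t_*<1$ independent of $\rho$.

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:push} on $\G'$ to obtain $P'$ taking $\{\beta'\leq t_*\}$ into $\{\beta'<b_0\}$. Its determinant on this set and its distortion bounds are the same for all grids, so they do not depend on $\rho$. Put
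\[
E=P'\circ\Gamma\circ S_\eta\circ P.
\]
Then (c) holds. The first three assertions of (b) follow from \eqref{eq:S}. The last two follow from Step 1, since $P'\circ\Gamma$ moves points by at most $Ch'\leq C\rho h$ and $h\leq1$.
\end{proof}

The next lemma fills the enlarged region $E(H)$ with the reflection $F'$ of the finer grid.

\begin{lemma}\label{lem:fill}
Let $\G'$ and $E$ be as in Lemma \ref{lem:squeeze}, and put $O=E(H)$. Then $H'\subset O$. There is a diffeomorphism $T$ of $O$ that equals $F'$ on $H'$, equals $E\circ F\circ E^{-1}$ outside a closed local subset of $O$, and satisfies
\[
\det J_T=-1,\qquad |J_T|+|J_T^{-1}|\leq C_\rho,\qquad |T-\id|\leq C_\rho h.
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:squeeze}(c) gives $\hat H'\subset\{\beta'\geq b_0\}\subset O$. The map $g=E\circ F\circ E^{-1}$ is an involution of $O$, and it extends smoothly to a neighborhood of $\overline O$.

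By Lemma \ref{lem:seed}(b), both $g$ and $F'$, regarded as maps $\hat H'\to O$, are locally homotopic to the inclusion. Since $E$ is a local deformation, $J_E$ is locally homotopic to $I$. Hence $J_g$ is locally homotopic in $GL_D(\R)$ to $J_F\circ E^{-1}$, and the latter is joined to $J_{F'}$ by a segment in $\mathcal C$. Lemma \ref{lem:unknot} now gives a local deformation $\tau$ supported in $O$ such that $T_0=\tau\circ g$ equals $F'$ on $\{\beta'\geq b_1\}$.

It remains to correct the determinant. Let $\nu=|\det J_{T_0}|$ on $O$ and $\nu=1$ elsewhere. Since $\det J_E$ is constant on $A$, we have $\det J_g(E(x))=-1$ unless $x$ or $F(x)$ lies in $\{\beta\geq b_3\}$, which is a closed local subset of $H$. Let $Z$ be the closure of the set where $\nu\neq1$ or $T_0\circ T_0\neq\id$. Then $Z$ is a closed local subset of $O\setminus H'$.

The open set $O^*=O\setminus(K'\cup F'(K'))$ is invariant under $T_0$ and contains $Z$. Take a local cutoff $\zeta_0$ supported in $O^*$ and equal to $1$ on $Z\cup T_0(Z)$. The product $\zeta=\zeta_0\cdot(\zeta_0\circ T_0)$ equals $1$ on $Z$. It satisfies $\zeta\circ T_0=\zeta$, because $T_0\circ T_0$ moves points only within $Z$. Split $\zeta$ into a local family of functions $\zeta_i$ supported in small balls in $O^*$. Then
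\begin{equation}\label{eq:pieces}
\nu-1=\zeta\,(\nu-1)=\sum_i\big(\nu\cdot(\zeta_i\circ T_0)-\zeta_i\big),
\end{equation}
and each term has integral zero by a change of variables.

Since $T_0$ is locally homotopic to the identity in $O$, each ball is joined to its preimage in $O$ within a bounded number of steps. The joining path can be chosen to avoid $K'$, whose codimension is at least $2$. Hence the terms of \eqref{eq:pieces} are supported in a local family of connected open subsets of $O\cap\{\beta'\leq t\}$, for some $t\in(b_2,1)$.

Lemma \ref{lem:flow} gives a local deformation supported in $\{\beta'>b_1\}$ that maps $\{\beta'\leq t\}$ into $\{\beta'<b_2\}$. Push each term forward by it, as a density. The sum does not change, because $\nu-1$ vanishes on $\{\beta'>b_1\}$. Lemma \ref{lem:moser} now gives $\chi$ supported in $O\cap\{\beta'<b_2\}$ with $\det J_\chi=\nu$. This support misses $H'$, so $T=T_0\circ\chi^{-1}$ is the desired map. The bounds follow from (L1).
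\end{proof}

\begin{lemma}\label{lem:iterate}
Let $q\in[1,\infty]$. There is an open ball $B_0$ such that, for every sufficiently small $\rho$, there are embeddings $\varphi_j:B_0\to\R^D$, $j\geq1$, with $\det J_{\varphi_j}=-1$ and
\begin{gather}
\sup_{B_0}|\varphi_j-\id|\leq C_\rho,\qquad \int_{B_0}|\varphi_j-\id|\leq C_\rho\,(C\rho^k)^j,\label{eq:err}\\
\|J_{\varphi_j}\|_{L^q(B_0)}+\|J_{\varphi_j}^{-1}\|_{L^q(B_0)}\leq C_\rho\sum_{i=0}^j\big(C\rho^{k/q-1}\big)^i.\label{eq:der}
\end{gather}
\end{lemma}
\begin{proof}
Let $\G_0$ be the grid of unit cubes and $\G_{j+1}=\G_j'$. The subscript $j$ marks the objects attached to $\G_j$. Start with $\Omega_0=H_0$ and $\varphi_0=F_0$. Put $\Omega_{j+1}=E_j(\Omega_j)$ and
\begin{equation}\label{eq:rec}
\varphi_{j+1}=\begin{cases}T_j&\text{on }E_j(H_j),\\ E_j\circ\varphi_j\circ E_j^{-1}&\text{on }E_j(\Omega_j\setminus H_j).\end{cases}
\end{equation}

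We claim that $H_j\subset\Omega_j$, and that $\varphi_j$ is a diffeomorphism of $\Omega_j$ of determinant $-1$ which equals $F_j$ on $H_j$. Assume this for $j$. Then $\varphi_j$ preserves $H_j$, and hence also $\Omega_j\setminus H_j\subset A_j$. Since $\det J_{E_j}$ is constant on $A_j$, the second line of \eqref{eq:rec} has determinant $-1$. Lemma \ref{lem:fill} shows that the two lines fit together smoothly and gives the rest of the claim for $j+1$.

The complement of $\Omega_j$ lies in $A_j$, where $E_j$ moves points by at most $Ch_j\leq C(2\rho)^j$. The complement of $\Omega_1$ lies within $C\rho$ of $\Sigma_0^*$. Summing the displacements, we find that all complements with $j\geq1$ lie within $C\rho$ of $\Sigma_0^*$. This closed null set is independent of $\rho$. Fix a ball $B_0$ whose closure misses it. For small $\rho$ we have $B_0\subset\Omega_j$ for all $j\geq1$.

For fixed $\rho$ the same local rules are used at every step. All objects are therefore periodic under $2^r\mathbb Z^D$ for a single $r$, and we take integrals and norms over one period. Put
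\[
m_j=\int h_j,\qquad e_j=\int_{\Omega_j}|\varphi_j-\id|,\qquad n_j=\|J_{\varphi_j}\|_{L^q(\Omega_j)}+\|J_{\varphi_j}^{-1}\|_{L^q(\Omega_j)}.
\]
Lemma \ref{lem:squeeze}(a) gives $m_j\leq(C\rho^k)^jm_0$. For $x\in\Omega_j\setminus H_j$,
\[
|\varphi_{j+1}(E_j(x))-E_j(x)|\leq|\varphi_j(x)-x|+Ch_j(x)+Ch_j(\varphi_j(x)),
\]
while $|\varphi_{j+1}-\id|\leq C_\rho h_j$ on $E_j(H_j)$. Since $h_j\leq2^{-j}$, the displacements are bounded uniformly in $j$. Now integrate these inequalities, using that $\varphi_j$ preserves measure and that $\det J_{E_j}=c_0\rho^k$ on $A_j$. This yields
\[
e_{j+1}\leq c_0\rho^ke_j+C_\rho m_j,
\]
and \eqref{eq:err} follows on taking $C\geq2c_0$.

Finally, by Lemma \ref{lem:squeeze}(b), the conjugation in \eqref{eq:rec} multiplies $|J_{\varphi_j}|$ and $|J_{\varphi_j}^{-1}|$ by at most $C/\rho$, and it multiplies volumes by $c_0\rho^k$. Together with Lemma \ref{lem:fill}, this gives
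\[
n_{j+1}\leq C\rho^{k/q-1}n_j+C_\rho,
\]
which proves \eqref{eq:der}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of (ii) and (iii)]
Fix a small $\rho$ with $C\rho^k<1$. For each cube $U_i$ on which $\det J_\psi=-1$, let $R_i$ be a reflection preserving $U_i$. Let $\varphi_{i,j}$ be the conjugate of $\varphi_j$ by a fixed similarity that takes $U_i$ into $B_0$. For the other cubes put $R_i=\varphi_{i,j}=\id$.

By the uniform bound in \eqref{eq:err}, we can choose vectors $z_i$ so far apart that the cubes $z_i+U_i$ are disjoint and, for every $j$, so are the sets $z_i+R_i(\varphi_{i,j}(U_i))$. The map $z_i+R_i(x)\mapsto\psi(x)$ is an embedding of $\bigcup(z_i+U_i)$ with determinant $1$. Lemma \ref{lem:ext} extends it to a compactly supported, measure-preserving diffeomorphism $G$ of $\R^D$. Define
\[
\Phi_j(x)=G\big(z_i+R_i(\varphi_{i,j}(x))\big),\qquad x\in U_i.
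\]
This is an embedding of $U$ with determinant $1$. Since $J_G$ and $J_G^{-1}$ are bounded, $\Phi_j$ satisfies \eqref{eq:der} on $U$. The two bounds in \eqref{eq:err} give
\[
\norm{\Phi_j-\psi}_{L^p(U)}^p\leq C_\rho\,(C\rho^k)^j.
\]
Take the least $j\geq1$ for which the right-hand side is at most $(\varepsilon/2)^p$. Lemma \ref{lem:net} gives $\phi\in\Psi$ with $\norm{\phi-\psi}_{L^p(U)}\leq\varepsilon$ whose two Jacobian norms are at most twice those of $\Phi_j$.

If $q<k$, choose $\rho$ with $C\rho^{k/q-1}\leq1/2$. The sum in \eqref{eq:der} is then at most $2$, which proves (iii). If $q\geq k$, we may assume that $C\geq2$, so the sum is at most twice its last term. By the choice of $j$, the Jacobian norms are at most $C_\rho\,\varepsilon^{-\alpha(\rho)}$, where
\[
\alpha(\rho)=p\,\frac{(1-k/q)\log(1/\rho)+\log C}{k\log(1/\rho)-\log C}.
\]
As $C$ is independent of $\rho$, we have $\alpha(\rho)\to\alpha$ when $\rho\to0$. This proves (ii).
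\end{proof}

\begin{proof}[Proof of (i)]
In the interior of a cube on which $\det J_\psi=-1$, take disjoint round spheres $S_1$ and $S_2$ with linking number $1$, of dimensions $k$ and $D-1-k\leq k$. For $D=2$, the second sphere is a pair of points. Choose $d>0$ such that, for $|a|\leq d$, the spheres $S_i+a$ lie in the cube and their images under $\psi$ are more than $2d$ apart.

Put $u=\phi-\psi$ and $S=S_1\cup S_2$. The images of the translated spheres have linking number $1$ under $\phi$ and $-1$ under $\psi$. If $|u|\leq d$ on $S+a$, the linear homotopy from $\psi$ to $\phi$ would keep the two images disjoint and would preserve their linking number. Hence $\sup_{S+a}|u|>d$ for every $|a|\leq d$.

By Fubini's theorem and Chebyshev's inequality, some such $a$ satisfies
\[
\norm{u}_{L^p(S+a)}\leq C\varepsilon,\qquad \norm{J_u}_{L^q(S+a)}\leq C\big(1+\norm{J_\phi}_{L^q(U)}\big).
\]
Both spheres have dimension at most $k<q$. Morrey's inequality on spherical caps of small radius $r$ therefore gives
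\[
d\leq C r^{1-k/q}\big(1+\norm{J_\phi}_{L^q(U)}\big)+Cr^{-k/p}\varepsilon.
\]
Choose $r=(2C\varepsilon/d)^{p/k}$, so that the last term equals $d/2$. Then $1+\norm{J_\phi}_{L^q(U)}\geq c\,\varepsilon^{-\alpha}$. Since $\alpha>0$, this proves (i) for small $\varepsilon$.
\end{proof}

\section{Summary}\label{sec:sum}
We determined the exponent that relates accuracy to the size of the Jacobian when measure-preserving networks approximate an orientation-reversing map. The result covers all dimensions $D\geq2$, all $p<\infty$ and all $q\leq\infty$. Additive coupling modules attain the exponent that linking numbers impose on every orientation-preserving invertible model.

Two points are not settled here. For $q\geq k$ the upper bound loses a factor $\varepsilon^{-\delta}$, which comes from the constant lost at each squeezing step, and we do not know whether it can be removed for $q>k$. The proof also gives no bound on the number of modules, because Lemma \ref{lem:net} is qualitative.

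\begin{thebibliography}{99}
\bibitem[Anders\'en(1990)]{andersen} Anders\'en, E., 1990. Volume-preserving automorphisms of $\mathbb C^n$. Complex Variables 14, 223--235.
\bibitem[Arora et~al.(2018)]{arora} Arora, R., Basu, A., Mianjy, P., Mukherjee, A., 2018. Understanding deep neural networks with rectified linear units. ICLR.
\bibitem[Behrmann et~al.(2021)]{behrmann} Behrmann, J., Vicol, P., Wang, K.-C., Grosse, R., Jacobsen, J.-H., 2021. Understanding and mitigating exploding inverses in invertible neural networks. AISTATS.
\bibitem[Brenier and Gangbo(2003)]{brenier} Brenier, Y., Gangbo, W., 2003. $L^p$ approximation of maps by diffeomorphisms. Calc. Var. Partial Differential Equations 16, 147--164.
\bibitem[Campbell et~al.(2020)]{cdh} Campbell, D., D'Onofrio, L., Hencl, S., 2020. A sense preserving Sobolev homeomorphism with negative Jacobian almost everywhere. arXiv:2003.03214.
\bibitem[Campbell et~al.(2018)]{cht} Campbell, D., Hencl, S., Tengvall, V., 2018. Approximation of $W^{1,p}$ Sobolev homeomorphism by diffeomorphisms and the signs of the Jacobian. Adv. Math. 331, 748--829.
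\bibitem[Cornish et~al.(2020)]{cornish} Cornish, R., Caterini, A., Deligiannidis, G., Doucet, A., 2020. Relaxing bijectivity constraints with continuously indexed normalising flows. ICML.
\bibitem[Dinh et~al.(2015)]{dinh} Dinh, L., Krueger, D., Bengio, Y., 2015. NICE: non-linear independent components estimation. ICLR Workshop.
\bibitem[Donaldson(1996)]{donaldson} Donaldson, S.K., 1996. Symplectic submanifolds and almost-complex geometry. J. Differential Geom. 44, 666--705.
\bibitem[Eliashberg and Mishachev(2002)]{em} Eliashberg, Y., Mishachev, N., 2002. Introduction to the $h$-Principle. Graduate Studies in Mathematics 48, AMS.
\bibitem[Finlay et~al.(2020)]{finlay} Finlay, C., Jacobsen, J.-H., Nurbekyan, L., Oberman, A., 2020. How to train your neural ODE: the world of Jacobian and kinetic regularization. ICML.
\bibitem[Geshkovski and Ruiz-Balet(2026)]{geshkovski} Geshkovski, B., Ruiz-Balet, D., 2026. Constructive conditional normalizing flows. arXiv:2602.08606.
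\bibitem[Goldstein and Haj{\l}asz(2015)]{gh1} Goldstein, P., Haj{\l}asz, P., 2015. A measure and orientation preserving homeomorphism with approximate Jacobian equal $-1$ almost everywhere. arXiv:1510.05575.
\bibitem[Goldstein and Haj{\l}asz(2017)]{gh2} Goldstein, P., Haj{\l}asz, P., 2017. Modulus of continuity of orientation preserving approximately differentiable homeomorphisms with a.e. negative Jacobian. arXiv:1701.04348.
\bibitem[Gomez et~al.(2017)]{gomez} Gomez, A.N., Ren, M., Urtasun, R., Grosse, R.B., 2017. The reversible residual network: backpropagation without storing activations. NeurIPS.
\bibitem[Hencl and Mal\'y(2010)]{hm} Hencl, S., Mal\'y, J., 2010. Jacobians of Sobolev homeomorphisms. Calc. Var. Partial Differential Equations 38, 233--242.
\bibitem[Hencl and Onninen(2018)]{ho} Hencl, S., Onninen, J., 2018. Jacobian of weak limits of Sobolev homeomorphisms. Adv. Calc. Var. 11, 65--73.
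\bibitem[Hencl and Vejnar(2016)]{hv} Hencl, S., Vejnar, B., 2016. Sobolev homeomorphism that cannot be approximated by diffeomorphisms in $W^{1,1}$. Arch. Ration. Mech. Anal. 219, 183--202.
\bibitem[Hornik et~al.(1990)]{hornik} Hornik, K., Stinchcombe, M., White, H., 1990. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. Neural Networks 3, 551--560.
\bibitem[Kellendonk(2003)]{kellendonk} Kellendonk, J., 2003. Pattern-equivariant functions and cohomology. J. Phys. A 36, 5765--5772.
\bibitem[Li et~al.(2019)]{li} Li, Q., Lin, T., Shen, Z., 2019. Deep learning via dynamical systems: an approximation perspective. arXiv:1912.10382.
\bibitem[Moser(1965)]{moser} Moser, J., 1965. On the volume elements on a manifold. Trans. Amer. Math. Soc. 120, 286--294.
\bibitem[Turaev(2015)]{turaev} Turaev, D., 2015. Maps close to identity and universal maps in the Newhouse domain. Comm. Math. Phys. 335, 1235--1277.
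\bibitem[Zhang et~al.(2020)]{zhang} Zhang, H., Gao, X., Unterman, J., Arodz, T., 2020. Approximation capabilities of neural ODEs and invertible residual networks. ICML.
\bibitem[Zhu et~al.(2021)]{zhu} Zhu, A., Jin, P., Tang, Y., 2021. Approximation capabilities of measure-preserving neural networks. arXiv:2106.10911.
\end{thebibliography}
\end{document}
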